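# Automatic Pattern Recognition with a Recycled Training Sequence

Claude

*Autonomous unpublished manuscript*

Abstract—**Devroye showed that a testing sequence of length m can select from a class of rules, trained on n other observations, at a cost of order $\sqrt{\log S/m}$ in the probability of error, where S is a shatter coefficient. We let the training sequence take part in the test. For finite classes, $1/m$ is then replaced by a variance index that lies between $1/(n+m)$ and $1/m$, and the resulting order is minimax optimal. A similar bound holds for infinite classes. For nearest neighbor, kernel, histogram, tree, and series rules, and for every distribution, the cost relative to the best choice of parameters falls to $\min\{(mn)^{-1/4},n^{-1/3}\}$ for all $0\le m\le n$, apart from logarithms of n and S. We also show that for arbitrary rules no method, cross validation included, improves on the order of Devroye's bound, however long the training sequence is.**

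Index Terms—**Automatic parameter selection, cross validation, data splitting, martingale, minimax lower bound, probability of error, stability.**

## I. Introduction

An observation that is set aside for testing is lost for training. One would therefore like the testing sequence to be short. But the usual guarantees for the selected rule depend on the length of that sequence alone. In this paper we determine how much testing can be done with the training sequence itself.

We use the model of Devroye [9]. The pairs $Z_i=(X_i,Y_i)$, $1\le i\le T=n+m$, are iid with law $\mu$ on $R^d\times\{0,1\}$. The first $n$ form the training sequence and the last $m$ the testing sequence. A classifier $f$ has probability of error $L(f)=\mu\{(x,y):f(x)\ne y\}$. A class $\boldsymbol D$ of rules is given, each of which turns a training sequence of length $n$ into a classifier, and $L_n(\phi)$ is the probability of error of the trained rule $\phi$. The shatter coefficient $S(n,k)$ is the largest number of ways in which the members of $\boldsymbol D$, all trained on one sequence, can classify $k$ points. Measurability is assumed throughout, and $C$ denotes an absolute constant.

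By Theorem 4 of [9], the member $\psi$ of $\boldsymbol D$ with the fewest test errors satisfies

$$EL(\psi)-E\inf_{\phi\in\boldsymbol D}L_n(\phi)\le C\sqrt{\frac{\log(2S(n,m^2))}{m}}.\tag{1}$$

Consistency and asymptotic optimality follow from this [9, Theorem 6]. Devroye argued that $m=o(n)$ is often enough. He left open whether methods that reuse the data, such as cross validation, do as well or better.

Most later work sharpens (1) with the training sequence held fixed. Chaining replaces the logarithm by the Vapnik–Chervonenkis dimension $V$ (see Talagrand [21]). Noise conditions give faster rates (Blanchard and Massart [4], Hanneke, Wang, and Xu [14]). Mathiasen, Qian, and Zhivotovskiy [17] have obtained the optimal order $\sqrt{L^*V/m}+V/m$, where $L^*$ is the least error in the class. In our model, all of these results have sample size $m$. Likewise, the general oracle inequalities for cross validation are governed by the size of a single fold (van der Vaart, Dudoit, and van der Laan [22]).

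A second line of work uses stability. Rogers and Wagner [20], Devroye and Wagner [10], and Kale, Kumar, and Vassilvitskii [16] bound second moments of cross-validation estimates; see Nachum, Urbanke, and Weinberger [18] for limitations. Second moments lead to selection bounds that grow as a power of the number of candidates. The familiar exponential bounds require uniform stability (Bousquet and Elisseeff [7]), or, for the $k$-nearest neighbor rule, deteriorate as $k$ grows (Celisse and Mary-Huard [8]). Azadkia [3] treats the choice of $k$ by cross validation, but for squared error.

Our general bounds place no stability requirement on $\boldsymbol D$. For $1\le s\le n$, let $\phi_s$ be the rule $\phi$ trained on $Z_1,\dots,Z_s$, repeated cyclically to length $n$. Let $\phi_0$ be the rule trained on $n$ copies of a fixed dummy pair. Thus $\phi_s$ is a forecast of $\phi_n$ made at time $s$. Put

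$$d_s(\phi)=\mu\{\phi_s(x)\ne\phi_n(x)\},\qquad a_s=\frac1{(T-s)(T-s-1)},$$

and define the *variance index*

$$v(\phi)=\frac1T+\sum_{s=0}^{n-1}a_sd_s(\phi).$$

Since $\sum_{s<n}a_s=1/m-1/T$, we always have $1/T\le v(\phi)\le1/m$. We prove three things.

1) For finite classes, $1/m$ in (1) can be replaced by the variance index of the rule with which we compete. There is an analog for infinite classes (Theorems 1, 2, and 4).

2) For the main classes of [9], and every distribution, the effective length of the testing sequence is at least of order $\sqrt{mn}$ (Theorem 3 and Section VI).

3) The dependence on the variance index is optimal among all methods that use all $n+m$ observations. For unrestricted finite classes, so is the order of (1) (Theorem 4).

To construct the error estimate, write $\ell_s(x,y)=I_{[\phi_s(x)\ne y]}$ and $\ell_{-1}=0$. We estimate each increment of the error on all the observations that it has not yet seen:

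$$\tilde L(\phi)=\sum_{s=0}^n\frac1{T-s}\sum_{i=s+1}^T(\ell_s-\ell_{s-1})(Z_i).$$

This telescoping device is the "cram" method of Jia, Imai, and Li [15], who prove asymptotic normality for one algorithm under a stability assumption. It is related to progressive validation (Blum, Kalai, and Langford [5]) and to multilevel Monte Carlo (Giles [13]). We need its exact behavior for an arbitrary rule.

*The Fundamental Identities:* Let

$$g_i=\sum_{s=0}^{\min(i-1,n)}\frac{\ell_s-\ell_{s-1}}{T-s}.$$

The function $g_i$ is determined by $Z_1,\dots,Z_{i-1}$, and $\tilde L(\phi)=\sum_{i=1}^Tg_i(Z_i)$. Moreover, pointwise, $|g_i|\le1/m$ and

$$\sum_{i=1}^Tg_i=\ell_n,\qquad \sum_{i=1}^Tg_i^2=\frac{\ell_n^2}T+\sum_{s=0}^{n-1}a_s(\ell_n-\ell_s)^2.\tag{2}$$

*Proof:* The formula for $\tilde L$ is a change in the order of summation. For $s\le n$, summation by parts gives

$$g_{s+1}=\frac{\ell_s}{T-s}-\sum_{u<s}a_u\ell_u.$$

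Both terms lie in $[0,1/m]$, so $|g_i|\le1/m$.

Set $\ell_s=\ell_n$ for $s>n$. Induction on $s$ gives

$$\ell_s=g_1+\dots+g_s+(T-s)g_{s+1},\qquad0\le s<T.$$

The case $s=T-1$ is the first identity. With $R_s=\sum_{i>s}g_i$, it follows that $\ell_n-\ell_s=R_s-(T-s)g_{s+1}$. Expanding the square, we obtain

$$\frac{(\ell_n-\ell_s)^2}{(T-s)(T-s-1)}=g_{s+1}^2+\frac{R_{s+1}^2}{T-s-1}-\frac{R_s^2}{T-s}.$$

Sum over $0\le s\le T-2$, and use $R_0=\ell_n$ and $R_{T-1}=g_T$. ■

Hence $\tilde L(\phi)-L_n(\phi)$ is a sum of martingale differences, although $L_n(\phi)$ is itself random. Their conditional variances add up to at most $v(\phi)$.

## II. Finite Classes

The variance index can be estimated from the testing sequence. Define

$$h(x)=\frac1T+\sum_{s<n}a_sI_{[\phi_s(x)\ne\phi_n(x)]},\qquad \hat v(\phi)=\frac1m\sum_{i>n}h(X_i).$$

*Theorem 1:* Let $\boldsymbol D$ have at most $N$ members, let $G$ be a finite nonempty subset of $(0,m]$, and let $0<\delta<1$. Put $\Lambda=\log(4N|G|/\delta)$, and let $\psi$ be the trained member of $\boldsymbol D$ that minimizes

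$$U(\phi)=\tilde L(\phi)+\min_{\lambda\in G}\left(2\lambda\hat v(\phi)+\frac{3\Lambda}\lambda\right).$$

With probability at least $1-\delta$,

$$L(\psi)\le U(\psi)\le\min_{\phi\in\boldsymbol D,\ \lambda\in G}\left(L_n(\phi)+5\lambda v(\phi)+\frac{6\Lambda}\lambda\right).\tag{3}$$

If $G=\{m,m/2,m/4,\dots\}\cap[1,m]$, then on the same event

$$L(\psi)\le\min_{\phi\in\boldsymbol D}\left(L_n(\phi)+13\max\left\{\sqrt{v(\phi)\Lambda},\ \frac\Lambda m\right\}\right).\tag{4}$$

The proof rests on a lemma whose first part follows the argument of Freedman [12].

*Lemma 1:* Fix $\phi$, $0<\lambda\le m$, and $t>0$. With probability at least $1-4e^{-t}$,

$$|\tilde L-L_n|\le\lambda v+\frac t\lambda,\qquad v\le2\hat v+\frac{2t}{m^2},\qquad\hat v\le2v+\frac t{m^2}.$$

*Proof of Lemma 1:* Write $\mu g=\int g\,d\mu$. Since $|\lambda g_i|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$,

$$E\left(e^{\pm\lambda g_i(Z_i)}\mid Z_1,\dots,Z_{i-1}\right)\le\exp\left(\pm\lambda\,\mu g_i+\lambda^2\mu g_i^2\right).$$

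By (2), $\sum_i\mu g_i=L_n$ and $\sum_i\mu g_i^2\le v$. Successive conditioning therefore gives

$$E\exp\left(\pm\lambda(\tilde L-L_n)-\lambda^2v\right)\le1.$$

Next, given the training sequence, $m^2\hat v$ is a sum of $m$ independent $[0,1]$-valued variables, and its mean is $m^2v$. By convexity of the exponential,

$$E\exp\left(\pm m^2\hat v-(e^{\pm1}-1)m^2v\right)\le1.$$

Apply Markov's inequality four times, and use $e-1\le2$ and $1-e^{-1}\ge1/2$. ■

*Proof of Theorem 1:* With probability at least $1-\delta$, the inequalities of Lemma 1 hold with $t=\Lambda$ for all $\phi$ and all $\lambda\in G$. As $\lambda/m^2\le1/\lambda$, they imply

$$L_n\le\tilde L+2\lambda\hat v+\frac{3\Lambda}\lambda\le L_n+5\lambda v+\frac{6\Lambda}\lambda.$$

This proves (3). For (4), let $\lambda_0=\sqrt{\Lambda/v(\phi)}\ge1$. If $\lambda_0\le m$, take $\lambda\in G\cap[\lambda_0,2\lambda_0]$. Otherwise take $\lambda=m$, and note that $mv(\phi)\le\Lambda/m$. ■

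*Remark 1—Expected Error:* When $G=\{\lambda\}$, the selection does not depend on $\delta$. Integrating (3) gives

$$EL(\psi)\le E\min_{\phi\in\boldsymbol D}\bigl(L_n(\phi)+5\lambda v(\phi)\bigr)+\frac{6\log(4eN)}\lambda.\tag{5}$$

The crude bound $v\le1/m$ and the best $\lambda$ recover the order $\sqrt{\log(2N)/m}$ of [9, Theorem 1]. The index enters only inside the minimum. Erratic members of $\boldsymbol D$ therefore do no harm beyond increasing $N$. ■

*Remark 2—The Training Sequence:* The bounds of [9] hold conditionally on any training sequence. Ours use its randomness. This is unavoidable, because a guarantee that holds for every fixed training sequence is subject to the usual lower bounds for a sample of size $m$. ■

## III. Infinite Classes

For infinite classes we telescope over a geometric sequence of times. Let $m\ge2$, and let $J$ be the largest integer with $2^Jm\le\min(T,m^2/2)$. For $0\le j\le J$, put $m_j=2^jm$ and $n_j=T-m_j$, and let $\mu_j$ be the empirical measure of the last $m_j$ observations. Define

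$$f_j=\ell_{n_j}-\ell_{n_{j+1}}\quad(j<J),\qquad f_J=\ell_{n_J},$$

so that $\sum_jf_j=\ell_n$. The role of $\sqrt{v(\phi)}$ is taken by

$$w(\phi)=\sum_{j=0}^J\sqrt{\frac{\mu|f_j|}{m_j}}\le\frac4{\sqrt m}.$$

*Theorem 2:* Let $\boldsymbol D$ be any class, and let $0<\delta<1$. Put $S=S(n,2m_J)\le S(n,m^2)$ and $\Lambda=\log(16(J+1)S^2/\delta)$. Let $\psi$ be the trained member of $\boldsymbol D$ that minimizes

$$U(\phi)=\sum_{j=0}^J\left(\mu_jf_j+3\sqrt{\frac{\Lambda\,\mu_j|f_j|}{m_j}}\right)+\frac{16\Lambda}m.$$

With probability at least $1-\delta$,

$$L(\psi)\le U(\psi)\le\inf_{\phi\in\boldsymbol D}\left(L_n(\phi)+6w(\phi)\sqrt\Lambda\right)+\frac{68\Lambda}m.\tag{6}$$

A minimizer exists because $U$ takes finitely many values. We use the relative deviation inequalities of Vapnik and Chervonenkis; see Anthony and Shawe-Taylor [1] and Boucheron, Bousquet, and Lugosi [6, Theorem 5.1]. They state the following. Let a class of sets have shatter coefficient at most $s$ on $2k$ points, and let $\hat\mu$ be the empirical measure of $k$ iid observations. With probability at least $1-8se^{-t}$, every set $B$ in the class satisfies

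$$|\mu(B)-\hat\mu(B)|\le2\sqrt{\frac tk\max\{\mu(B),\hat\mu(B)\}}.\tag{7}$$

*Proof of Theorem 2:* Fix $j$ and condition on $Z_1,\dots,Z_{n_j}$. The functions $f_j$ are then fixed, while $\mu_j$ is still an empirical measure of iid observations. The class of all sets $\{f_j=1\}$ and $\{f_j=-1\}$, $\phi\in\boldsymbol D$, has shatter coefficient at most $2S^2$ on $2m_j$ points. So, with probability at least $1-\delta$, (7) holds with $t=\Lambda$ for all these sets at all levels.

Put $x_j=\Lambda/m_j$. For each such set $B$, (7) implies

$$\left|\sqrt{\mu(B)}-\sqrt{\mu_j(B)}\right|\le2\sqrt{x_j},\qquad|\mu(B)-\mu_j(B)|\le2\sqrt{x_j\mu_j(B)}+4x_j.$$

Combining the two sets that belong to $f_j$, we get

$$|\mu f_j-\mu_jf_j|\le3\sqrt{x_j\mu_j|f_j|}+8x_j,\qquad\sqrt{\mu_j|f_j|}\le\sqrt{\mu|f_j|}+3\sqrt{x_j}.$$

Now $\sum_j\mu f_j=L_n(\phi)$ and $\sum_jx_j\le2\Lambda/m$. Hence, for every $\phi$,

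$$\begin{aligned}L_n(\phi)\le U(\phi)&\le L_n(\phi)+6\sum_j\sqrt{x_j\mu_j|f_j|}+\frac{32\Lambda}m\\&\le L_n(\phi)+6w(\phi)\sqrt\Lambda+\frac{68\Lambda}m.\end{aligned}$$

Minimizing over $\phi$ gives (6). ■

*Remark 3—Keeping the Better Bound:* The observable number $U(\psi)$ is an upper confidence bound for $L(\psi)$. One can also run the method of [17] on half of the testing sequence, and compute a binomial upper confidence bound for its output on the other half. The classifier with the smaller confidence bound satisfies both (6) and the bound of [17], up to absolute constants and with failure probability at most $3\delta$. ■

*Remark 4—Moving the Split:* The proofs of Theorems 1 and 2 use only two facts: $\phi_s$ is determined by $Z_1,\dots,Z_s$, and $\{\phi_s:\phi\in\boldsymbol D\}$ has shatter coefficients at most $S(n,\cdot)$. Both theorems therefore apply to $\phi_0,\dots,\phi_{n'}$ for any $n'\le n$. In that case $\phi_{n'}$ replaces $\phi_n$, and $T-n'$ replaces $m$. ■

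## IV. Consistency and Asymptotic Optimality

We call $\phi$ *stable with constant $c$* under $\mu$ if

$$Ed_s(\phi)\le c\sqrt{\frac{n-s}n},\qquad0\le s\le n.\tag{8}$$

In Section VI we verify (8) with $c\le23$ for the standard rules, for all distributions, dimensions, and smoothing parameters. In the next theorem $m=0$ is allowed.

*Theorem 3:* Let $n\ge3$ and $0\le m\le n$. For any class $\boldsymbol D$, put $A=\log(nS(n,4n))$ and

$$\epsilon_n=\min\left\{\left(\frac An\right)^{1/3},\ \sqrt{\frac A{\sqrt{mn}}}\right\}.$$

There is a rule $\psi$ based on the $n+m$ observations such that

$$EL(\psi)\le EL_n(\phi)+Cc\,\epsilon_n$$

for every $\mu$, every $c\ge1$, and every $\phi\in\boldsymbol D$ that is stable with constant $c$ under $\mu$. If $m\ge(nA^2)^{1/3}$, then $\psi$ is a member of $\boldsymbol D$ trained on $Z_1,\dots,Z_n$.

In particular, suppose that all members of the classes $\boldsymbol D$ are stable with a constant that does not depend on $n$. If the classes contain a consistent sequence of rules and $A/n\to0$, then $\psi$ is consistent. Also,

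$$\limsup_{n\to\infty}\frac{EL(\psi)-L_{\rm Bayes}}{\inf_{\phi\in\boldsymbol D}EL_n(\phi)-L_{\rm Bayes}}\le1\tag{9}$$

whenever the denominator divided by $\epsilon_n$ tends to infinity. Here $L_{\rm Bayes}$ is the Bayes probability of error.

*Proof of Theorem 3:* If $A>n$, then $\epsilon_n>1$ and the bound is trivial. Otherwise let

$$m'=\max\left\{m,\left\lceil(nA^2)^{1/3}\right\rceil\right\},\qquad n'=T-m'.$$

Then $2\le m'\le n$. Apply Theorem 2 with the split $(n',m')$, as in Remark 4, and with $\delta=1/n$. We have $\Lambda\le5A$.

Since $n-n_j\le m_j$, the triangle inequality and (8) give $E\mu|f_j|\le3c\sqrt{m_j/n}$ for $j<J$. Also, $m_J>\min(T/2,m'^2/4)$. By Jensen's inequality,

$$Ew(\phi)\le\sqrt{3c}\sum_{j\ge0}(2^jm'n)^{-1/4}+\sqrt{\frac2T}+\frac2{m'}\le\frac{13\sqrt c}{(m'n)^{1/4}}+\frac2{m'}.$$

Finally, $L(\phi_{n'})\le L_n(\phi)+d_{n'}(\phi)$. Taking expectations in (6), we obtain

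$$EL(\psi)-EL_n(\phi)\le c\sqrt{\frac{m'-m}n}+C\frac{\sqrt{cA}}{(m'n)^{1/4}}+C\frac A{m'}+\frac1n.$$

The choice of $m'$ gives

$$\frac1n\le\frac A{m'}\le\frac{\sqrt A}{(m'n)^{1/4}}\le\epsilon_n.$$

The remaining term $c\sqrt{(m'-m)/n}$ vanishes unless $m<(nA^2)^{1/3}$. In that case $\epsilon_n=(A/n)^{1/3}$, and the term is at most $\sqrt2\,c\,\epsilon_n$. The asymptotic statements follow at once. ■

*Remark 5—Size of the Gain:* Let $A$ be of order $\log n$. Apart from logarithms, the cost of selection compares as follows.

| $m$ | Bound (1) | Theorem 3 |
|---|---|---|
| $0$ | none | $n^{-1/3}$ |
| $n^{1/3}$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $n^{1/2}$ | $n^{-1/4}$ | $n^{-3/8}$ |
| $n^{3/5}$ | $n^{-3/10}$ | $n^{-2/5}$ |
| $n$ | $n^{-1/2}$ | $n^{-1/2}$ |

If the best rule has excess error of order $n^{-2/5}$, then (1) yields (9) when $m\gg n^{4/5}\log n$. Theorem 3 needs only $m\gg n^{3/5}\log^2n$. ■

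*Remark 6—The Benchmark:* Theorems 1 and 2, like (1), compete with every rule on the training sequence actually observed. Theorem 3 competes with $\inf_\phi EL_n(\phi)$, the error of the best parameters for the given distribution and sample size. This can exceed $E\inf_\phi L_n(\phi)$. The restriction arises because (8) is a statement about expected values. ■

## V. Optimality of the Bounds

The classical lower bounds concern fixed classifiers. Against a method that sees all the data, they give only $\sqrt{\log N/(n+m)}$. They leave open the possibility that some resampling scheme attains this order for all rules. We show that none does, and that the variance index gives the correct order throughout its range.

*Theorem 4:* Let $n,m\ge1$, $N\ge2$, and $1/T\le v_0\le1/m$.

a) For every class of at most $N$ rules there is a rule $\psi$, using one auxiliary random integer, such that

$$EL(\psi)\le EL_n(\phi)+39\sqrt{v_0\log(4eN)}$$

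for all $\mu$ and all $\phi\in\boldsymbol D$ with $Ev(\phi)\le v_0$.

b) There is a class of at most $N$ rules, with $v(\phi)\le v_0$ for all its members and all distributions, that has the following property. For every rule $\psi$ based on $n+m$ observations, randomized or not, some distribution gives

$$EL(\psi)\ge\min_{\phi\in\boldsymbol D}EL_n(\phi)+\frac1{300}\min\left\{1,\sqrt{v_0\lfloor\log_2N\rfloor}\right\}.$$

With $v_0=1/m$, part b) says that Devroye's split has the optimal worst-case order for every $n$. The exponents in Theorem 3 are also the best that (8) allows.

*Theorem 5:* Let $0\le m\le n$, and let $1\le H\le n$ be an integer. There is a class of $2^H$ rules with the following property. For every $\psi$ based on $n+m$ observations, there is a distribution under which all members of the class are stable with constant 1 and

$$EL(\psi)\ge\min_{\phi\in\boldsymbol D}EL_n(\phi)+\frac1{400}\min\left\{\left(\frac Hn\right)^{1/3},\ \sqrt{\frac H{\sqrt{mn}}}\right\}.$$

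Both lower bounds come from one construction. We start with the hypercube of Assouad [2]. Each of its labels is cut into random shares, as in secret sharing, and the shares are spread over many observations. As a result, $n+m$ observations disclose only $O(m)$ labels, whatever the value of $n$.

*Lemma 2:* Let $n\ge0$, $m\ge1$, and $H\ge1$ be integers, and let $0<b\le1$. There are a class of $2^H$ rules and a finite family of distributions such that:

i) $Ed_s(\phi)\le2b\min\{1,(n-s)/m\}$ for every $s$, every rule in the class, and every distribution in the family;

ii) for every $\psi$ based on $n+m$ observations, some distribution in the family gives

$$EL(\psi)\ge\min_{\phi\in\boldsymbol D}EL_n(\phi)+\frac1{200}\min\left\{b,\sqrt{\frac{bH}m}\right\}.$$

*Proof of Lemma 2:* Denote the two classes by $\pm1$. Put

$$k=1+\left\lfloor\frac n{m+1}\right\rfloor,\qquad p=b\Big/\binom n{k-1},\qquad\gamma=\frac1{25}\min\left\{1,\sqrt{\frac H{bm}}\right\}.$$

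Since $k-1\le n/(m+1)$ and $k\ge(n+1)/(m+1)$,

$$p\binom T{k-1}=b\prod_{i=1}^m\frac{n+i}{n+i-k+1}\le b\left(1+\frac1m\right)^m\le eb,\qquad\frac{T+1}k\le3m.\tag{10}$$

*The distributions.* Let $M$ be a large integer, and draw $\sigma$ uniformly from $\{\pm1\}^H$. Independently, declare each $k$-subset $F$ of $\{1,\dots,M\}$ *active* with probability $p$. Given $\sigma$, draw the following independently for each active $F$:

- a type $t_F$, uniform on $\{1,\dots,H\}$;
- a sign $W_F$ with conditional mean $\gamma\sigma_{t_F}$;
- signs $(r_{F,i})_{i\in F}$, called shares, uniform subject to $\prod_{i\in F}r_{F,i}=W_F$.

These choices define a distribution $\mu$ as follows. Draw an identity $I$ uniformly from $\{1,\dots,M\}$ and an independent fair sign $Y$. Set

$$X=\Bigl(I,\ (F,\,t_F,\,Yr_{F,I})_{F\text{ active},\ I\in F}\Bigr).$$

There are finitely many possible values of $X$. We code them as points of $R^d$ other than the dummy point. Note that a labeled observation discloses all the shares belonging to its identity.

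*The rules.* For $\tau\in\{\pm1\}^H$, the rule $\phi^\tau$ looks for the lexicographically first set $F$ listed in $X$ such that every element of $F\setminus\{I\}$ is the identity of a training point. If there is none, it decides $+1$. Otherwise it multiplies $Yr_{F,I}$ by the other shares of $F$, which gives $YW_F$, and it decides $\tau_{t_F}YW_F$.

*Proof of i).* Let the family consist of those $\mu$ for which at most a fraction $2p$ of the $k$-subsets are active. The random $\mu$ belongs to it with probability tending to one as $M\to\infty$.

If $\phi^\tau_s(X)\ne\phi^\tau_n(X)$, then $I$ forms an active set with the identities of $k-1$ training points, at least one of which has index greater than $s$. Since $k-1\le n/m$, the number of such index sets is at most $\binom n{k-1}\min\{1,(n-s)/m\}$. Each yields an active set with probability at most $2p$. This proves i).

*Proof of ii).* We average over the random $\mu$. Condition on the identities $I_1,\dots,I_T$ of the data and the identity $I$ of the new point. Assume that they are distinct, which has probability tending to one as $M\to\infty$. For the rule indexed by the true $\sigma$,

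$$E\bigl(Y\phi^\sigma_n(X)\bigr)=\gamma\left(1-(1-p)^{\binom n{k-1}}\right)\ge\gamma(1-e^{-b})\ge0.63\,\gamma b.\tag{11}$$

To treat $\psi$, condition also on the active sets and their types. Among the active subsets of $\{I_1,\dots,I_T,I\}$, let $\mathcal B$ consist of those that contain $I$, and $\mathcal A$ of the others.

For an active set outside $\mathcal A\cup\mathcal B$, some share is missing. Its visible signs are therefore independent fair signs, independent of $\sigma$, $Y$, and all the $W_F$. For $F\in\mathcal A$, the visible signs are uniform given their product $W_F$. For $F\in\mathcal B$, they are uniform given their product $YW_F$. The labels $Y_1,\dots,Y_T$ are independent of all this. Thus, apart from independent randomness, $\psi$ sees only

$$(W_F)_{F\in\mathcal A},\qquad(YW_F)_{F\in\mathcal B}.$$

It follows that the conditional value of $E(Y\psi(X))$ is at most the total variation distance between the law of $(W_F)_{F\in\mathcal A\cup\mathcal B}$ and its image under reversal of all the signs in $\mathcal B$. Reverse them one at a time. Each reversal is a bijection, so by the triangle inequality the distance is at most

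$$\sum_{F\in\mathcal B}E\left|E\bigl(W_F\mid W_{F'},\ F'\in(\mathcal A\cup\mathcal B)\setminus\{F\}\bigr)\right|.$$

Let $\nu_F$ be the number of other sets in $\mathcal A\cup\mathcal B$ of type $t_F$. The term for $F$ equals $\gamma$ times the total variation distance between $\nu_F$ iid signs with mean $\gamma$ and $\nu_F$ iid signs with mean $-\gamma$. These two laws have Hellinger affinity $(1-\gamma^2)^{\nu_F/2}$. Hence the term is at most

$$\gamma\sqrt{1-(1-\gamma^2)^{\nu_F}}\le\gamma^2\sqrt{\nu_F}.$$

Now average over the active sets and their types. By (10), $E|\mathcal B|\le eb$. Given that $F$ is active,

$$E\nu_F\le\frac pH\binom{T+1}k\le\frac{3ebm}H.$$

Jensen's inequality gives

$$E(Y\psi(X))\le eb\,\gamma^2\sqrt{\frac{3ebm}H}\le0.32\,\gamma b.\tag{12}$$

The probability of error of a classifier $f$ is $(1-E(Yf(X)))/2$. By (11) and (12), the average of $EL(\psi)-EL_n(\phi^\sigma)$ is at least $0.155\,\gamma b-o(1)$ as $M\to\infty$, uniformly in $\psi$. Discarding the distributions outside the family changes this by $o(1)$. For large $M$, some member of the family therefore gives at least $\gamma b/8$, which is the bound in ii). ■

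*Proof of Theorem 4:* For b), let $m'=\lceil1/v_0\rceil$ and $n'=T-m'$, so that $0\le n'\le n$ and $m'\le2/v_0$. Apply Lemma 2 to $(n',m')$ with $b=1$ and $H=\lfloor\log_2N\rfloor$, and let its rules read only the first $n'$ training points. Then $d_s=0$ for $s\ge n'$, whence $v(\phi)\le1/m'\le v_0$. Part ii) of the lemma gives the claim.

For a), put $\Lambda=\log(4eN)$ and $\lambda=\sqrt{\Lambda/v_0}$. If $\lambda\le m$, use (5). Otherwise let $q=\lceil\lambda\rceil\le2\lambda$. If $2q>T$, then $\sqrt{v_0\Lambda}=v_0\lambda>1/4$, and the claim is trivial.

In the remaining case, draw $m'$ uniformly from $\{q+1,\dots,2q\}$ and move the split to $n'=T-m'$. Since $a_{n'}\ge1/(4q^2)$ for each of the $q$ possible values of $n'$,

$$Ed_{n'}(\phi)\le4qv_0.$$

By the triangle inequality, the variance index for the new split is at most $v(\phi)+d_{n'}(\phi)/q$. Its expected value is thus at most $5v_0$. Now (5) and Remark 4 give

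$$EL(\psi)-EL_n(\phi)\le4qv_0+25\lambda v_0+\frac{6\Lambda}\lambda\le39\sqrt{v_0\Lambda}.\qquad\blacksquare$$

*Proof of Theorem 5:* Let $m'=\max\{m,\lceil(nH^2)^{1/3}\rceil\}\le n$, and apply Lemma 2 to $(n,m')$ with $b=\frac12\sqrt{m'/n}$. The lemma covers $\psi$, which may ignore the extra observations. Part i) gives (8) with $c=1$. In part ii), both $b$ and $\sqrt{bH/m'}$ are at least half of the minimum in the theorem. ■

## VI. Computation of the Stability Constant

Condition (8) concerns one rule at a time, so the classes below can be merged freely. Write $r=n-s$. For $c\ge\sqrt2$, the condition is trivial when $r>n/2$. For $1\le r\le n/2$, the training sequence of $\phi_s$ is that of $\phi_n$ with the last $r$ observations replaced by copies of the first $r$. By Fubini's theorem, it is enough to bound $P(\phi_s(x)\ne\phi_n(x))$ for each fixed $x$.

### A. Linear and Generalized Linear Discrimination

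When the coefficients are the free parameters of the class, the rules ignore the training sequence. Then $d_s=0$ and $v=1/(n+m)$.

### B. Kernel, Histogram, Tree, and Series Rules

Call a rule *additive* if it decides 1 exactly when

$$\sum_{i=1}^nK(x,Z_i)\ge\theta(x),$$

where $K$ and $\theta$ are fixed real functions. Strict inequality is also allowed. Examples are kernel rules with any kernel and bandwidths, and series rules whose coefficients are sample means. So are majority votes over the cells of a given partition, which include the histograms and trees of [9] whose cuts are parameters of the class.

*Lemma 3:* Every additive rule is stable with constant 4 under every distribution.

The proof combines the use of blocks, as in Peres' theorem on weighted majority [19], with the antichain argument of Erdős [11].

*Proof of Lemma 3:* Let $q=\lfloor n/(2r)\rfloor\ge n/(4r)$. Form $q$ pairs of blocks of $r$ indices, all disjoint, the first pair being $\{1,\dots,r\}$ and $\{s+1,\dots,n\}$. Let $B_j$ and $B_j'$ be the sums of $K(x,Z_i)$ over the blocks of the $j$th pair, and put $\Delta_j=|B_j-B_j'|$. Let $R$ be the sum over $r<i\le s$.

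The two decisions are based on $R+B_1+B_1'$ and $R+2B_1$. They differ only if $R$ falls in a half-open interval of length $\Delta_1$ determined by $B_1$ and $B_1'$.

Condition on $B_1$, $B_1'$, the other unordered pairs $\{B_j,B_j'\}$, and the terms outside the blocks. Then

$$R=R_0+\sum_{j=2}^q\xi_j\Delta_j,$$

where $R_0$ is fixed and the $\xi_j$ are independent fair bits. Let $\nu$ be the number of $j\in\{1,\dots,q\}$ with $\Delta_j\ge\Delta_1$, and fix the bits with $\Delta_j<\Delta_1$. The values of the other $\nu-1$ bits that put $R$ in the interval form an antichain. By Sperner's theorem, their probability is at most

$$2^{-(\nu-1)}\binom{\nu-1}{\lfloor(\nu-1)/2\rfloor}\le\nu^{-1/2}.$$

Since the $\Delta_j$ are exchangeable,

$$E\nu^{-1/2}\le\frac1q\sum_{i=1}^qi^{-1/2}\le\frac2{\sqrt q}\le4\sqrt{\frac rn}.\qquad\blacksquare$$

The shatter coefficients computed in [9, Section VI] can now be inserted in Theorem 3.

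- For the bandwidth of a star-shaped uniform kernel, $A=O(\log n)$.
- For $d$ separate bandwidths with a rectangular kernel, $A=O(d\log n)$.
- For trees with at most $k$ orthogonal cuts, $A=O(k\log(dn))$.
- For the number of terms, up to $n$, in a series rule, $A=O(\log n)$.

### C. Nearest Neighbor Rules

Fix any metric. Distance ties are broken by independent uniform marks attached to the observations, and a copy of an observation carries the same mark.

*Lemma 4:* For every $1\le k\le n$, the $k$-nearest neighbor rule is stable with constant 23 under every distribution.

*Proof of Lemma 4:* Let $y_1,\dots,y_n\in\{0,1\}$ be the labels in order of distance from $x$. The decision of $\phi_n$ compares $Q=y_1+\dots+y_k$ with $k/2$. Let $Q'$ be the corresponding count for $\phi_s$.

Put $\zeta_i=1$ if the $i$th neighbor is duplicated, $\zeta_i=-1$ if it is removed, and $\zeta_i=0$ otherwise. The nearest $k+\sum_{i\le k}\zeta_i$ points of the modified sequence contain $Q+\sum_{i\le k}\zeta_iy_i$ ones. Hence

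$$|Q'-Q|\le\Bigl|\sum_{i\le k}\zeta_iy_i\Bigr|+\Bigl|\sum_{i\le k}\zeta_i\Bigr|.$$

Given $y_1,\dots,y_n$, the $\zeta_i$ are exchangeable, sum to zero, and have second moment $2r/n$. Thus $E\zeta_i\zeta_j\le0$ for $i\ne j$, and

$$E\bigl((Q'-Q)^2\mid y_1,\dots,y_n\bigr)\le\rho^2,\qquad\text{where }\rho^2=8kr/n.$$

Let $t(Q)\ge1$ be the size of the smallest integer change in $Q$ that alters the decision. Then $t(Q)\ge|Q-k/2|$, and each value of $t$ arises from at most two values of $Q$. By Chebyshev's inequality,

$$P(\phi_s(x)\ne\phi_n(x))\le E\min\{1,\rho^2/t(Q)^2\}.$$

As in Devroye and Wagner [10], we use the fact that $Q$ is a mixture of binomial variables with $k$ trials. For $k<n$ this follows by conditioning on the distance and mark of the $(k+1)$th neighbor, and for $k=n$ it is immediate. For $|i-k/2|\le k/4$, Stirling's bounds then give

$$P(Q=i)\le\sqrt{\frac k{2\pi i(k-i)}}\le\frac1{\sqrt k}.$$

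For all other values of $Q$, we have $\min\{1,\rho^2/t(Q)^2\}\le4\rho/k$. The probability of disagreement is therefore at most

$$\frac2{\sqrt k}\int_0^\infty\min\{1,\rho^2/t^2\}\,dt+\frac{4\rho}k\le\frac{8\rho}{\sqrt k}\le23\sqrt{\frac rn}.\qquad\blacksquare$$

For the class of all $k$-nearest neighbor rules, $S(n,\cdot)\le n$. Theorem 3 thus gives, for every distribution, dimension, and metric, and all $0\le m\le n$,

$$EL(\psi)\le\min_{1\le k\le n}EL_n(k\text{-NN})+C\min\left\{\left(\frac{\log n}n\right)^{1/3},\ \frac{\sqrt{\log n}}{(mn)^{1/4}}\right\}.$$

By Theorem 5, no better order follows from stability and cardinality alone. We do not know whether the special geometry of nearest neighbors permits a further improvement.

## References

[1] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, vol. 47, pp. 207–217, 1993.

[2] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris*, vol. 296, pp. 1021–1024, 1983.

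[3] M. Azadkia, "Optimal choice of k for k-nearest neighbor regression," arXiv:1909.05495, 2019.

[4] G. Blanchard and P. Massart, "Discussion: Local Rademacher complexities and oracle inequalities in risk minimization," *Ann. Statist.*, vol. 34, pp. 2664–2671, 2006.

[5] A. Blum, A. Kalai, and J. Langford, "Beating the hold-out: Bounds for K-fold and progressive cross-validation," in *Proc. 12th Conf. Computational Learning Theory*, 1999, pp. 203–208.

[6] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Prob. Statist.*, vol. 9, pp. 323–375, 2005.

[7] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Machine Learning Res.*, vol. 2, pp. 499–526, 2002.

[8] A. Celisse and T. Mary-Huard, "Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier," *J. Machine Learning Res.*, vol. 19, 2018.

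[9] L. Devroye, "Automatic pattern recognition: A study of the probability of error," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 10, pp. 530–543, 1988.

[10] L. Devroye and T. J. Wagner, "Distribution-free inequalities for the deleted and holdout error estimates," *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 202–207, 1979.

[11] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Prob.*, vol. 3, pp. 100–118, 1975.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, pp. 607–617, 2008.

[14] S. Hanneke, H. Wang, and M. Xu, "Optimal learning under Tsybakov noise," arXiv:2608.08416, 2026.

[15] Z. Jia, K. Imai, and M. L. Li, "The cram method for efficient simultaneous learning and evaluation," arXiv:2403.07031, 2024.

[16] S. Kale, R. Kumar, and S. Vassilvitskii, "Cross-validation and mean-square stability," in *Proc. Innovations in Computer Science*, 2011, pp. 487–495.

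[17] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy, "An optimal agnostic PAC algorithm," arXiv:2608.06363, 2026.

[18] I. Nachum, R. Urbanke, and T. Weinberger, "Minimax limits of k-fold cross-validation via majority," arXiv:2605.25859, 2026.

[19] Y. Peres, "Noise stability of weighted majority," arXiv:math/0412377, 2004.

[20] W. H. Rogers and T. J. Wagner, "A finite sample distribution-free performance bound for local discrimination rules," *Ann. Statist.*, vol. 6, pp. 506–514, 1978.

[21] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Prob.*, vol. 22, pp. 28–76, 1994.

[22] A. W. van der Vaart, S. Dudoit, and M. J. van der Laan, "Oracle inequalities for multi-fold cross validation," *Statist. Decisions*, vol. 24, pp. 351–371, 2006.
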